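\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Safe Local Environment Shaping Is Potential-Based}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reward bonus preserves optimal behavior in every environment only if it comes from a potential. Shaping the whole environment, including its dynamics and discount, appears to offer much more freedom. We determine how much it offers to an expert who does not know the optimal policy. We consider all \emph{local rules}: arbitrary functions that replace the reward and next-state distribution of each state--action pair using that pair's own data. We prove that a local rule preserves optimal policies if and only if it is potential-based, with a vector-valued potential that acts on transition probabilities as well as on rewards. This holds even when the expert knows the dynamics up to a small perturbation and has a state abstraction that expresses an optimal policy. The characterization is stable. A rule that transfers near-optimal policies with additive loss $\eps$ is within $K\eps$ of the potential-based form, where $K$ is polynomial in the problem parameters and independent of the number of states. It follows that a rule that is safe for all dynamics cannot shorten the horizon, and cannot change the dynamics without lengthening it. A fixed reset distribution and a bounded bias on actions match the coverage that any safe rule provides, up to the factor $K$.
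\end{abstract}

\section{Introduction}

An expert can help a reinforcement learning agent by training it in a modified environment, provided that what it learns there remains good in the original one. For additive changes to the reward, Ng, Harada and Russell~\cite{ng} found exactly what is allowed: the bonus must have the form $\gamma\Phi(s')-\Phi(s)$. Every potential $\Phi$ is safe, so the expert need not know the solution. Later work refined this description of reward invariance~\cite{jenner,skalse}.

One can also change the dynamics~\cite{randlov}. Kamalaruban, Devidze, Cevher and Singla~\cite{source} proposed environment shaping as an alternative to potentials. They require that near-optimal policies of the shaped environment be near-optimal in the original, and meet this requirement by combining a state abstraction with policy teaching~\cite{rakhsha}. Their expert, however, is given a near-optimal abstract policy along with the abstraction. This leaves a basic question: \emph{what can environment shaping safely do when the expert does not already have the answer?}

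Several safe transformations are classical in dynamic programming, including diagonal similarity~\cite{veinott}, added self-loops~\cite{schweitzer} and column reduction~\cite{porteus}. The closest necessity result we know is due to Batra~\cite{batra}. He shows that two fixed kernels with the same discount have the same optimal actions for every common reward exactly when they are related by a linear change of value coordinates. In that setting invariance is exact and the shaped values are linear in the reward from the outset. We let the new reward and the new dynamics depend arbitrarily on the old ones, allow the discount to change, and assume only a one-sided, approximate guarantee of the kind proved in~\cite{source}.

Our contributions are the following.
\begin{enumerate}[I]
\item We characterize the local rules that preserve optimal policies. They are given by the formula of~\cite{ng} with a vector-valued potential, followed by a normalization (Theorem~\ref{thm:exact}). No continuity or linearity is assumed.
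\item We prove that approximately safe rules are close to this form, and conversely (Theorem~\ref{thm:main}). The error is linear in the loss and does not depend on the number of states.
\item We derive the limits of safe shaping for the horizon, for the dynamics and for exploration (Theorems~\ref{thm:rigid} and~\ref{thm:reset}).
\item We determine what an abstraction contributes. One that expresses an optimal policy permits no additional rules. One that preserves $Q^*$ before and after shaping adds only the freedom to move probability within its cells (Theorem~\ref{thm:abs}).
\end{enumerate}

We represent actions by vectors as in Mustafin et al.~\cite{mustafin}, and use rewards that prescribe a value function as in~\cite{batra}. The geometric part of the proof is a quantitative relative of the fundamental theorem of projective geometry; see~\cite{as} for exact versions with restricted families of lines. It ends with a doubling argument in the style of Hyers~\cite{hyers}. We use no outside results beyond standard facts on discounted MDPs~\cite{puterman}.

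\section{Problem Statement}

\paragraph{Setup.}
The state space $\cS$ is finite or countable and contains at least two states, called $1$ and $2$. The action set is finite and has at least two elements. The original and shaped environments have discounts $\gamma,\bar\gamma\in(0,1)$ and horizons $H=1/(1-\gamma)$, $\bar H=1/(1-\bar\gamma)$. Policies are stationary and may be randomized. A policy $\pi$ is \emph{$\eta$-optimal} in $M$ if $V_M^\pi\ge V_M^*-\eta\one$.

The expert knows a nominal kernel $T_0$ and an uncertainty level $\rho\in(0,1]$. A \emph{row} is a tuple $(s,a,r,p)$ with
\[
|r|<1,\qquad p\in(1-\rho)\,T_0(\cdot\mid s,a)+\rho\,\Delta(\cS).
\]
Thus $\rho=1$ means that nothing is known about the dynamics. An MDP consists of one row for each pair $(s,a)$. Let $\cM$ be the class of these MDPs. For $\tau\in(0,1/2]$, let $\cM_\tau$ be the subclass whose rewards satisfy $|r|\le1-\tau$.

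The expert may also know an abstraction $\phi:\cS\to\mathcal X_\phi$. Let $\cM^\phi$ be the class of MDPs in $\cM$ that have an optimal policy of the form $\pi_\phi\circ\phi$. This is the assumption on $\phi$ made in~\cite{source}, with zero error. Our expert is not told $\pi_\phi$.

\paragraph{Objective.}
A \emph{local rule} is any function
\[
(s,a,r,p)\longmapsto(\bar r,\bar p)\in[-1,1]\times\Delta(\cS).
\]
Applying it to every row of $M$ gives the shaped MDP $\overline M$, with discount $\bar\gamma$. The rule may be designed using $T_0$, $\rho$ and $\phi$. The bound on $\bar r$ only fixes the unit of reward. Local rules include bounded bonuses $F(s,a,s')$, nonlinear maps of the reward, and wrappers that sample the pair $(s,a)$ any number of times and then emit a reward and a next state.

\begin{definition}
Let $c>0$ and $\eps\ge0$. A rule is \emph{$(c,\eps)$-safe} on a class if, for every $M$ in the class and every $\eta\ge0$, each $\eta$-optimal policy of $\overline M$ is $(c\eta+\eps)$-optimal in $M$.
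\end{definition}

The three theorems of~\cite{source} all give guarantees of this form. Our goal is to find every local rule that has one.

\section{Our Approach}

\subsection{High-level Ideas}

We add a coordinate $0$ to the coordinates indexed by $\cS$. A row and its shaped image define row vectors
\[
\ell=(r,\ \gamma p-e_s),\qquad \bar\ell=(\bar r,\ \bar\gamma\bar p-e_s),
\]
where $e_s$ is a unit vector. We also use $\ell$ as the name of the row. For a bounded function $V$ on $\cS$, let $x(V)$ be the column $(1,V)$. Then $\ell x(V)=r+\gamma pV-V(s)$ is the \emph{advantage} of $\ell$ at $V$. The row is \emph{tight} at $V$ if its advantage is zero. Columns carry the supremum norm, row vectors the $1$-norm, and matrices the supremum of the $1$-norms of their rows.

\begin{definition}\label{def:pb}
A rule is \emph{$(K,\beta)$-potential-based on $\cM_\tau$} if there is an invertible matrix $G$, with $\norm G,\norm{G^{-1}}\le K$ and $(G^{-1})_{00}>0$, such that every row with $|r|\le1-\tau$ satisfies
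\[
\norm{\bar\ell-\lambda\,\ell G}\le\beta\qquad\text{for some }\lambda\in[1/K,K].
\]
\end{definition}

To explain the name, write $w$ for row $0$ of $G$ and $\Phi(s)$ for row $s$. The identity $\bar\ell=\lambda\ell G$ reads
\begin{equation}\label{eq:pb}
(\bar r,\ \bar\gamma\bar p-e_s)=\lambda\Big(r\,w+\gamma\,\mathbb E_{s'\sim p}[\Phi(s')]-\Phi(s)\Big).
\end{equation}
Coordinate $0$ is ordinary potential-based shaping, up to scale. The other coordinates apply the same formula to the transition probabilities. In the exact identity, $\lambda$ is determined by the requirement that $\bar p$ sum to one.

The proof of necessity has two steps. We first show that safety makes the shaped value of a policy nearly a function $\psi$ of its original value, and that $\psi$ nearly preserves the lines in an open cone of directions. We then show that $\psi$ is nearly projective. Its matrix is $G^{-1}$.

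\paragraph{Conventions.}
Put
\[
\Lambda=2+c+H+\bar H+\frac1{\gamma\rho\tau},\qquad \xi=\frac{\gamma\rho}{6H},\qquad h=\frac{\tau}{32H}.
\]
We write $u=O(v)$ if $\norm u\le\Lambda^Cv$, and $u\gtrsim v$ if $u\ge\Lambda^{-C}v$, for an absolute constant $C$. We write $u\asymp1$ if both $u=O(1)$ and $u\gtrsim1$.

In Lemmas~\ref{lem:gap}--\ref{lem:glue} the rule is $(c,\eps)$-safe on $\cM^\phi$ and $\eps\le\Lambda^{-C_0}$. The absolute constant $C_0$ is chosen last, larger than the finitely many exponents that arise. None of those exponents depends on $C_0$.

\subsection{Construction of $\psi$}

Let $\cV$ and $\Omega$ be the closed neighborhoods, of radius $\tau/8$ and $\tau/4$, of the segment $\{Hr\one:|r|\le1-\tau\}$. An \emph{$a$-system} $\sigma$ consists of one row at each state, all with action $a$. It has an original value $V^\sigma$ and a shaped value $\bar V^\sigma$, with $\norm{\bar V^\sigma}\le\bar H$. We call the transition matrix of an $a$-system an \emph{$a$-kernel}.

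For $V\in\Omega$ we have $|V(s)-\gamma pV|\le1-\tau/2$ for all $s$ and $p$. Hence for each $a$-kernel $P$, the rewards $(I-\gamma P)V$ give an $a$-system with value $V$.

\begin{lemma}\label{lem:gap}
Let $\sigma$ be a system with value $V\in\Omega$. Let $\ell$ be a row with a different action and with $\ell x(V)=-\alpha<-\eps$. Then $\bar\ell x(\bar V^\sigma)\le-(\alpha-\eps)/(c\bar H)$.
\end{lemma}

\begin{proof}
Complete $\sigma$ and $\ell$ to an MDP $M$ using rows of reward $-1+\tau/4$. These rows have advantage at most $-\tau/4<-\eps$ at $V$. So $V_M^*=V$, the constant policy given by $\sigma$ is optimal, and $M\in\cM^\phi$. No other deterministic policy is $\eps$-optimal. Safety therefore gives $V^*_{\overline M}=\bar V^\sigma$, and $\bar\alpha=-\bar\ell x(\bar V^\sigma)$ is nonnegative. The policy that uses $\ell$ at its state and $\sigma$ elsewhere is $\bar H\bar\alpha$-optimal in $\overline M$. It loses at least $\alpha$ in $M$, so $\alpha\le c\bar H\bar\alpha+\eps$.
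\end{proof}

This is our only use of safety. It involves only MDPs in which a single action is optimal at every state.

\begin{lemma}\label{lem:cone}
Fix an action $a$ and states $i\ne j$. Let $P^k$ be the $a$-kernel with rows $(1-\rho)T_0(\cdot\mid s,a)+\rho e_k$. Put $P^\circ=(P^i+P^j)/2$ and $d=(I-\gamma P^\circ)^{-1}e_i$. Then $1\le\norm d\le H$. Whenever $\norm{D-d}\le\xi$,
\begin{enumerate}[(i)]
\item $(I-\gamma P^j)D\ge\xi\one$, and
\item there is an $a$-kernel $P$ such that $(I-\gamma P)D$ vanishes at every state other than $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $e_i\le d\le H\one$, and $d(t)\le\gamma\norm d$ for $t\ne i$. Thus $d(i)=\norm d$, and $g=\gamma\rho(d(i)-d(j))/2$ is at least $3\xi$. Moreover,
\[
(I-\gamma P^j)d=e_i+g\one,\qquad (I-\gamma P^i)d=e_i-g\one.
\]
Replacing $d$ by $D$ changes each left side by at most $2\xi$. This gives (i). It also gives opposite signs at each $t\ne i$, so a suitable mixture of row $t$ of $P^i$ and row $t$ of $P^j$ gives (ii).
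\end{proof}

Part (ii) is the source of collinearity. The systems with kernel $P$ and values on a line $W+\mathbb RD$ have the same rows at all states $t\ne i$. By locality they have the same shaped rows there. A bounded solution of the equations $v(t)=\bar r_t+\bar\gamma\bar p_tv$, $t\ne i$, is determined by $v(i)$ and is affine in it. Therefore
\begin{equation}\label{eq:line}
\text{the shaped values of these systems lie on a line with affine parameter }v(i).
\end{equation}

Safety is one-sided, so it does not directly stop a rule from turning a tie into a large gap. The next lemma shows that this cannot happen. Its proof is in the Appendix.

\begin{lemma}\label{lem:tie}
Any two systems with the same value $V\in\cV$ have shaped values within $O(\eps)$.
\end{lemma}

For $V\in\cV$, let $\psi(V)$ be the shaped value of any one system with value $V$, and put $y(V)=(1,\psi(V))$.

\begin{lemma}\label{lem:psi}
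Let $V,V',V''\in\cV$, let $\ell$ be any row, and let $d$ be as in Lemma~\ref{lem:cone}.
\begin{enumerate}[(a)]
\item If $\ell x(V)=0$, then $\bar\ell y(V)=O(\eps)$.
\item If $-\ell x(V)\gtrsim1$, then $-\bar\ell y(V)\gtrsim1$.
\item If $\norm{V-V'}\gtrsim1$, then $\norm{\alpha y(V)+\alpha'y(V')}\gtrsim|\alpha|+|\alpha'|$ for all real $\alpha,\alpha'$.
\item If $\norm{V-V'}\gtrsim1$ and the three points lie on a line with a direction vector within $\xi$ of $d$, then $y(V'')=\alpha y(V)+\alpha'y(V')+O(\eps)$ with $\alpha,\alpha'=O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), extend $\ell$ to a system with value $V$ and apply Lemma~\ref{lem:tie}. For (b), apply Lemmas~\ref{lem:gap} and~\ref{lem:tie} to a system with value $V$ and a different action.

For (c), take any $a$-kernel $P$. Some coordinate of $(I-\gamma P)(V-V')$ has magnitude at least $\norm{V-V'}/(2H)$. After exchanging $V$ and $V'$ if necessary, this gives a row that is tight at $V'$ and has $-\ell x(V)\gtrsim1$. By (a) and (b), $\norm{\psi(V)-\psi(V')}\gtrsim1$. If $N$ is the norm in (c), then $|\alpha+\alpha'|\le N$ and hence $|\alpha|\,\norm{\psi(V)-\psi(V')}\le(1+\bar H)N$. This proves (c).

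For (d), statement~\eqref{eq:line} and Lemma~\ref{lem:tie} put the three values of $\psi$ within $O(\eps)$ of three collinear points. These points have norm at most $\bar H$, and the first two are at distance $\gtrsim1$. So the third is an affine combination of them with coefficients $O(1)$.
\end{proof}

\subsection{Construction of $G$}

Say that an invertible matrix $L$ \emph{represents} $y$ on a set if $L,L^{-1}=O(1)$ and, on that set,
\[
y(V)=\kappa(V)\,Lx(V)+O(\eps)\qquad\text{with scalars }\kappa(V)\asymp1.
\]
Put $\zeta=\xi/(8H)$, $\chi=\zeta^2/8$ and $h_0=h\chi/4$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:chart}
For each $|r_0|\le1-\tau$, some matrix represents $y$ on the ball of radius $h_0$ about $Hr_0\one$.
\end{lemma}

\begin{lemma}\label{lem:glue}
If $L$ and $L'$ have norm one and both represent $y$ on a ball of radius $\gtrsim1$, then $L-L'=O(\eps)$.
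\end{lemma}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for every $\cS$, $T_0$ and $\phi$.
\begin{enumerate}[(i)]
\item A local rule that is $(c,\eps)$-safe on $\cM^\phi$ is $(K,K\eps)$-potential-based on $\cM_\tau$, with $K=\Lambda^C$.
\item For any $K\ge1$ and $\beta\ge0$, a local rule that is $(K,\beta)$-potential-based on $\cM_\tau$ is $(2K^2H^2,\ 4K^2H^2\bar H\beta)$-safe on $\cM_\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $\eps>\Lambda^{-C_0}$, take $G=I$ and $\lambda=1$, and use $\norm{\bar\ell-\ell}\le6$. Otherwise, normalize the matrices of Lemma~\ref{lem:chart} to have norm one. Any two centers $Hr_0\one$ are joined by $O(1)$ steps of length at most $h_0$ along the segment. Consecutive balls share a ball of radius $h_0/2$. By Lemma~\ref{lem:glue}, a single matrix $L$ represents $y$ on all these balls.

Take a row $\ell$ with $|r|\le1-\tau$. It is tight at $W=Hr\one$. Since $\ell(0,\one)=-1/H$, there is a $\lambda=O(1)$ for which $m=\bar\ell L-\lambda\ell$ vanishes on the column $(0,\one)$. Given $\norm u\le h_0/(3H)$, put
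\[
u'=u+H\,(\ell(0,u))\,\one.
\]
Then $\norm{u'}\le h_0$ and $\ell$ is tight at $W+u'$. Lemma~\ref{lem:psi}(a) gives
\[
m\,x(W+u)=m\,x(W+u')=\bar\ell Lx(W+u')=O(\eps).
\]
This holds on a ball of radius $\gtrsim1$, so $m=O(\eps)$. Lemma~\ref{lem:psi}(b) at $W+h_0\one$ now gives $\lambda\gtrsim1$. Thus $\bar\ell=\lambda\ell G+O(\eps)$ with $G=L^{-1}$. Finally, coordinate $0$ of $y(0)$ gives $1=\kappa(0)L_{00}+O(\eps)$, so $L_{00}>0$.

(ii) We may assume $K^2H\bar H\beta\le1/2$, since every policy is $2H$-optimal. Let $L=G^{-1}$. Consider a deterministic policy of an MDP in $\cM_\tau$, with value $V$ and shaped value $\bar V$, and write $Gx(\bar V)=(\kappa,u)$. Each row used by the policy satisfies $|\ell(\kappa,u)|\le K\bar H\beta$. Hence $\norm{u-\kappa V}\le KH\bar H\beta$. Applying $L$ and reading coordinate $0$ gives
\[
\kappa\,(Lx(V))_0\ge1/2.
\]
Multiplying all original rewards by $t\in[0,1]$ and repeating the argument shows that $(Lx(tV))_0$ never vanishes. It therefore has the sign of $L_{00}$. We conclude that $\kappa\ge1/(2KH)$.

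Now take the policy to be optimal in $\overline M$, and put $W=u/\kappa$ and $\beta'=2K^2H\bar H\beta$. Every row of $M$ has shaped advantage $\bar A=\bar\ell x(\bar V)\le0$, and $|\ell x(W)-\bar A/(\lambda\kappa)|\le\beta'$. Therefore
\[
2K^2H\bar A-\beta'\le\ell x(W)\le\beta'.
\]
The upper bound gives $V_M^*\le W+H\beta'\one$. If $\pi$ is $\eta$-optimal in $\overline M$, the $\pi$-average of $\bar A$ is at least $-\eta$ at each state. The lower bound then gives $V_M^\pi\ge W-H(2K^2H\eta+\beta')\one$. Subtracting proves (ii).
\end{proof}

Exact invariance needs no transfer constant and no margin $\tau$. The Appendix proves the following counterpart of the theorem of~\cite{ng}.

\begin{theorem}\label{thm:exact}
Let $\cS$ be finite. For any local rule and any $\phi$, the following are equivalent.
\begin{enumerate}[(i)]
\item $M$ and $\overline M$ have the same optimal policies for every $M\in\cM^\phi$.
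\item $M$ and $\overline M$ have the same optimal policies for every $M\in\cM$.
\item There is an invertible $G$ with $(G^{-1})_{00}>0$ such that every row satisfies~\eqref{eq:pb} for some $\lambda>0$.
\end{enumerate}
\end{theorem}

\section{Practical Considerations}

In this section $K$ denotes $\Lambda^C$ for a sufficiently large absolute constant $C$. The proofs are in the Appendix.

\paragraph{Horizon and Dynamics.}
An expert might hope to shorten the horizon, or to keep the discount and smooth the dynamics. Without knowledge of the dynamics, neither is possible.

\begin{theorem}\label{thm:rigid}
Let $\rho=1$, and let a local rule be $(c,\eps)$-safe on $\cM^\phi$. Then $\bar\gamma\ge\gamma-K\eps$. Moreover, there are $\alpha\in[1/K,K]$ and a bounded $\Psi:\cS\to\mathbb R$ such that every row with $|r|\le1-\tau$ satisfies
\[
\norm{\bar p-p}+\big|\bar r-\big(\alpha r+\gamma\,p\Psi-\Psi(s)\big)\big|\le K\big(\eps+(\bar\gamma-\gamma)_+\big).
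\]
\end{theorem}

At an unchanged discount, ordinary potential-based reward shaping and rescaling thus exhaust all safe local rules, up to an error $K\eps$.

\paragraph{Exploration.}
Safe changes to the dynamics can help the agent reach new states, but only about as much as resets do. Let $\mu^\pi_{M,\nu}(s,a)$ be the expected discounted number of visits to $(s,a)$ in $M$, starting from the distribution $\nu$.

\begin{theorem}\label{thm:reset}
Let a local rule be $(c,\eps)$-safe on $\cM^\phi$, and fix an initial distribution $\bar\nu$ for the shaped environment. There is a single distribution $\nu$ such that, for every $M\in\cM_\tau$ and every policy $\pi$,
\[
\big\lVert\big(\mu^\pi_{\overline M,\bar\nu}-K\mu^{\pi'}_{M,\nu}\big)_+\big\rVert_1\le K\eps.
\]
Here $\pi'(a\mid s)\propto\lambda(s,a)\pi(a\mid s)$, and $\lambda(s,a)\in[1/K,K]$ is the factor that Theorem~\ref{thm:main} assigns to the row of $M$ at $(s,a)$.
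\end{theorem}

The distribution $\nu$ is fixed before $M$ is known. So the coverage provided by safe shaping is already available, up to the factor $K$, in the restart model of Kakade and Langford~\cite{kl}.

\paragraph{Stronger Abstractions.}
By Theorem~\ref{thm:exact}, knowing that $\phi$ expresses an optimal policy adds no rules. Now suppose that $\phi$ is \emph{$Q^*$-irrelevant}, meaning that $Q^*(s,a)$ depends on $s$ only through $\phi(s)$~\cite{li}. Let $\mathcal Q^\phi\subseteq\cM$ be the corresponding class, and let $\phi_*p$ be the law of $\phi(s')$ under $p$.

On $\mathcal Q^\phi$, any rule with $\bar\gamma=\gamma$, $\bar r=r$ and $\phi_*\bar p=\phi_*p$ leaves $Q^*$ unchanged, and so is $(H,0)$-safe. The lifting step of~\cite{source} redistributes probability within cells in this way. If the shaped environment must respect $\phi$, as it does in the main construction there, this is the only new freedom.

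\begin{theorem}\label{thm:abs}
Let $\rho=1$ and let $\phi$ be onto, with $|\mathcal X_\phi|\ge2$. Suppose that a local rule is $(c,\eps)$-safe on $\mathcal Q^\phi$, and that $\phi$ is $Q^*$-irrelevant for $\overline M$ whenever $M\in\mathcal Q^\phi$. Then the conclusions of Theorems~\ref{thm:main}(i) and~\ref{thm:rigid} hold with $s,p,\bar p$ replaced by $\phi(s),\phi_*p,\phi_*\bar p$ and with potentials defined on $\mathcal X_\phi$.
\end{theorem}

\section{Examples}

\paragraph{Known transformations.}
Reward shaping~\cite{ng} is the case $w=(\alpha,0)$, $\Phi(s)=(\Psi(s),e_s)$ of~\eqref{eq:pb}. Adding self-loops~\cite{schweitzer} has $G=I$ and $\lambda<1$. Similarity transformations~\cite{veinott} have diagonal $G$. The transformations of~\cite{batra} have $\lambda=1$ and block-diagonal $G$ with $G_{00}=1$. They can change the dynamics at a fixed discount, and column reduction~\cite{porteus} can lower the discount. Both rely on knowledge of the dynamics to keep $\bar p$ nonnegative, which is why Theorem~\ref{thm:rigid} assumes $\rho=1$.

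\paragraph{Restarts.}
Let $\bar\gamma=(1+\gamma)/2$, $w=(1,0)$ and $\Phi(s)=(0,e_s-\nu/2)$. Then $\bar r=r$ and $\bar\gamma\bar p=\gamma p+(1-\gamma)\nu/2$. The flow equations give $\mu^\pi_{\overline M,\bar\nu}=\mu^\pi_{M,\bar\nu}+\mu^\pi_{M,\nu}$. Thus every reset distribution can be realized by a safe rule, a converse to Theorem~\ref{thm:reset}.

\paragraph{Restarts after low rewards.}
Keep $\bar\gamma$ and $\Phi$, and take $w=(1,-(1-\gamma)\nu/4)$. Then
\[
\lambda=\frac2{3+r},\qquad \bar r=\lambda r,\qquad
\bar\gamma\bar p=(1-\lambda)e_s+\lambda\gamma p+\lambda\frac{(1-\gamma)(1-r)}4\,\nu.
\]
This rule preserves the optimal policies of every MDP in $\cM$. A deterministic policy with return $J$ from $\nu$ has shaped return $4J/(3+(1-\gamma)J)$. So affine changes of value coordinates do not suffice for the characterization.

\paragraph{Knowing the policy.}
Suppose that the optimal $\pi_\phi$ is known. The local rule $\bar r=\one\{a=\pi_\phi(\phi(s))\}$ is then $(2H^2,0)$-safe with any shaped dynamics and discount. Indeed, an $\eta$-optimal shaped policy errs with probability at most $\eta$ at each state. By contrast, Theorem~\ref{thm:main} applies even to a constant $\phi$ and two actions, where the expert lacks only one bit of the optimal policy.

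\section{Conclusions}

For an expert who does not know the optimal policy, safe local shaping of an environment is potential-based, and this conclusion is stable in state spaces of any size. A rule outside this form must use something that our model excludes, such as knowledge of the policy, an exact structural constraint on the environment, several rows at once, or additional memory states. We have not characterized such rules beyond Theorem~\ref{thm:abs}, and we have not optimized the exponent $C$.

\appendix
\section{Auxiliary Lemmas and Remaining Proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:tie}]
We may assume $\eps>0$, since the case $\eps=0$ follows by letting $\eps\downarrow0$. Put $\delta=3H\eps\le h$. For $W\in\Omega$, let $\psi^+(W)$ and $\psi^-(W)$ be the coordinatewise supremum and infimum of the shaped values of all systems with value $W$. Every original value used below is within $4hH=\tau/8$ of $V$, and so lies in $\Omega$.

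\emph{Step 1: monotonicity.} Suppose that $\sigma$ and $\sigma'$ use different actions, and that every row of $\sigma'$ has advantage below $-\eps$ at $V^\sigma$. By Lemma~\ref{lem:gap}, every shaped row of $\sigma'$ has negative advantage at $\bar V^\sigma$. Hence $\bar V^{\sigma'}\le\bar V^\sigma$.

A row that is tight at $W$ has advantage $-b/H$ at $W+b\one$, and this is below $-\eps$ when $b\ge\delta/2$. It follows that
\begin{equation}\label{eq:m1}
\psi^+(W)\le\psi^-(W+b\one)\qquad\text{for }b\ge\delta.
\end{equation}
Here two systems with the same action are compared through a system at the midpoint with another action.

Next let $D$ be as in Lemma~\ref{lem:cone}, and take the $a$-system with kernel $P^j$ and value $W+\delta\one$. By part (i) of that lemma, its rows have advantage at most $-h\xi+6\eps<-\eps$ at $W+hD-\delta\one$. Compare it with a system that has the latter value and another action, and apply~\eqref{eq:m1} at both ends. This gives
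\begin{equation}\label{eq:m2}
\psi^+(W)\le\psi^-(W+hD).
\end{equation}

\emph{Step 2: a recursion.} Let $J_k$ be the norm of the nonnegative vector $\psi^+(V+k\delta\one)-\psi^-(V-k\delta\one)$. We must show $J_0=O(\eps)$. We claim that, whenever $b=(k+1)\delta\le h$,
\begin{equation}\label{eq:rec}
J_k\le\bar\gamma J_{k+1}+\frac{12\bar Hb}{\xi h}.
\end{equation}

Fix a state $t$, and use Lemma~\ref{lem:cone} with some $i\ne t$. For $\theta\in[0,\xi]$, let $D=d+\theta\one$ and let $P$ be the kernel from part (ii). For $m\in\{-1,0,1\}$, let $v_m^\pm$ be the shaped value of the system with kernel $P$ and value $V+mhD\pm b\one$. By~\eqref{eq:m1}, $v_m^-\le v_m^+$.

Let $\theta$ run over the multiples of $3b/h$ in $[0,\xi]$. There are at least $\xi h/(3b)$ of them. For fixed $m=\pm1$, the resulting intervals $[v_m^-(t),v_m^+(t)]$ lie in $[-\bar H,\bar H]$ and have disjoint interiors, by~\eqref{eq:m1}. So for some $\theta$ both intervals have length at most $12\bar Hb/(\xi h)$. Fix this $\theta$.

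The three systems with sign $+$ share their row $\ell$ at $t$. Since $\bar\ell x(v_m^+)=0$,
\[
\bar\ell x(v_m^-)=(v_m^+-v_m^-)(t)-\bar\gamma\,\bar p\,(v_m^+-v_m^-).
\]
For $m=\pm1$ this is at most $12\bar Hb/(\xi h)$. By~\eqref{eq:line} and~\eqref{eq:m2}, $v_0^-$ lies on the segment from $v_{-1}^-$ to $v_1^-$. So the same bound holds for $m=0$, and
\[
(v_0^+-v_0^-)(t)\le\bar\gamma J_{k+1}+12\bar Hb/(\xi h).
\]
By~\eqref{eq:m1}, the left side is at least coordinate $t$ of the vector defining $J_k$. As $t$ was arbitrary,~\eqref{eq:rec} follows.

\emph{Step 3: iteration.} With $n=\lfloor h/\delta\rfloor$,
\[
J_0\le\frac{12\bar H\delta}{\xi h}\sum_{k\ge0}(k+1)\bar\gamma^k+2\bar H\bar\gamma^n.
\]
The sum equals $\bar H^2$, and $\bar\gamma^n\le\bar H/(n+1)\le\bar H\delta/h$. Hence $J_0=O(\eps)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:chart}]
Let $V_0=Hr_0\one$, and take $P^\circ$ and $d$ from Lemma~\ref{lem:cone} with $(i,j)=(1,2)$. Note that $\zeta\le1/48$. All original values below are within $2hH$ of $V_0$, and so lie in $\cV$.

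\emph{Step 1: coordinates.} Let $(\ell_s)_{s\in\cS}$ be the system with kernel $P^\circ$ and constant reward $r_0$. Its value is $V_0$. Let $\bar V_0$ be its shaped value and $\bar P^\circ$ its shaped kernel. Let $\ell_\infty$ be the row $\ell_1$ with its reward lowered by $h$.

Let $B$ be the matrix with row $0$ equal to $-\ell_\infty$ and row $s$ equal to $\ell_s$. Define $\bar B$ in the same way from the shaped rows. Then
\[
B\begin{pmatrix}1&0\\V_0&I\end{pmatrix}=\begin{pmatrix}h&*\\0&\gamma P^\circ-I\end{pmatrix},\qquad
\bar B\begin{pmatrix}1&0\\\bar V_0&I\end{pmatrix}=\begin{pmatrix}\bar h&*\\0&\bar\gamma\bar P^\circ-I\end{pmatrix},
\]
where $\bar h\gtrsim1$ by Lemmas~\ref{lem:tie} and~\ref{lem:psi}(b). Hence $B$ and $\bar B$ are invertible, and they and their inverses are $O(1)$.

For $\norm z\le3\zeta$, put
\[
V(z)=V_0-h(I-\gamma P^\circ)^{-1}\frac z{1+z(1)},\qquad\text{so that}\qquad Bx(V(z))=\frac h{1+z(1)}\,(1,z).
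\]
Define a scalar $\vartheta(z)$ and a vector $F(z)$ by
\[
\bar By(V(z))=\vartheta(z)\,(1,F(z)).
\]
Lemma~\ref{lem:psi}(b), applied to $\ell_\infty$, gives $\vartheta(z)\asymp1$. So $F(z)=O(1)$. We will show that $F$ is nearly a diagonal linear map.

\emph{Step 2: $F$ preserves parallel directions.} Let $v$ satisfy $v(1)\ne0$ and $\norm{v/v(1)-e_1}\le3\zeta$. Put
\[
U(v)=V_0-h(I-\gamma P^\circ)^{-1}\frac v{v(1)}.
\]
The row $\ell_\infty$ is tight at $U(v)$. Thus $\bar By(U(v))=(O(\eps),E(v))$ for a vector $E(v)=O(1)$.

Suppose that $z$ and $z+v$ have norm at most $3\zeta$. The points $V(z)$, $U(v)$ and $V(z+v)$ are collinear, because
\[
(1+z(1)+v(1))\,V(z+v)=(1+z(1))\,V(z)+v(1)\,U(v).
\]
The vector $(V(z)-U(v))/h$ differs from $d$ by at most $H(3\zeta+4\zeta)\le\xi$. In particular, its norm is at least $1/2$. By Lemma~\ref{lem:psi}(d),
\[
\vartheta(z+v)\,(1,F(z+v))=\alpha\,\vartheta(z)\,(1,F(z))+\alpha'\,(0,E(v))+O(\eps)
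\]
with $\alpha,\alpha'=O(1)$. Coordinate $0$ gives $\alpha\vartheta(z)=\vartheta(z+v)+O(\eps)$. Therefore
\begin{equation}\label{eq:par}
F(z+v)-F(z)=tE(v)+O(\eps)\qquad\text{for a scalar }t=O(1).
\end{equation}

\emph{Step 3: $F$ is nearly additive.} Let $v_1=\zeta e_1$ and $v_2=\zeta e_1+2\zeta^2e_2$. Given $\norm u,\norm{u'}\le\chi$, put $v=v_1+u$ and $v'=v_2+u'$. Then
\[
\norm{v/v(1)-v_1/\zeta}\le2\chi/(\zeta-\chi)\le\zeta/2,
\]
and the same bound holds for $v'$ and $v_2$. So Step 2 applies to both $v$ and $v'$. Also $\norm{v/v(1)-v'/v'(1)}\ge\zeta$, which gives $\norm{U(v)-U(v')}\ge h\zeta/2$.

Consider the parallelogram with base point $-v_1-v_2$ and sides $v,v'$. Its vertices have norm at most $2\zeta$. The alternating sum of $F$ over them is
\[
\Gamma(u,u')=F(u+u')-F(u-v_2)-F(u'-v_1)+F(-v_1-v_2).
\]
Applying~\eqref{eq:par} to each pair of parallel sides gives
\[
\Gamma(u,u')=tE(v)+O(\eps)=t'E(v')+O(\eps),\qquad t,t'=O(1).
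\]
Hence $t\,y(U(v))-t'y(U(v'))=O(\eps)$. Lemma~\ref{lem:psi}(c) gives $t=O(\eps)$, so $\Gamma(u,u')=O(\eps)$.

By Lemma~\ref{lem:psi}(a), coordinate $F_s(z)$ is $O(\eps)$ whenever $z(s)=0$. In particular, $F(0)=O(\eps)$. Expanding $\Gamma(u,u')-\Gamma(u,0)-\Gamma(0,u')+\Gamma(0,0)$ now gives
\begin{equation}\label{eq:add}
F(u+u')=F(u)+F(u')+O(\eps)\qquad\text{for }\norm u,\norm{u'}\le\chi.
\end{equation}

\emph{Step 4: $F$ is nearly diagonal.} Let $f_s(t)=F_s(te_s)$. For $\norm z\le\chi$, split $z$ into $z(s)e_s$ and a vector that vanishes at $s$. One application of~\eqref{eq:add} gives $F_s(z)=f_s(z(s))+O(\eps)$. Thus no error accumulates over the states.

Put $k_s=f_s(\chi)/\chi$ and $g(t)=f_s(t)-k_st$, so that $g(\chi)=0$. For $t\in[0,\chi]$ we have $2g(t)=g(2t)+O(\eps)$. If $2t>\chi$, we also have $g(2t)=g(2t-\chi)+O(\eps)$. The finite number $N=\sup_{[0,\chi]}|g|$ therefore satisfies $2N\le N+O(\eps)$. Since $f_s(-t)=-f_s(t)+O(\eps)$, we get $f_s(t)=k_st+O(\eps)$ on $[-\chi,\chi]$. Lemma~\ref{lem:psi}(b), applied to $\ell_s$ at $V(-\chi e_s)$, gives $k_s\asymp1$.

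Finally, let $\norm{V-V_0}\le h_0$ and $u=-(I-\gamma P^\circ)(V-V_0)$. Then $\norm u\le h\chi/2$, and $V=V(z)$ for $z=u/(h-u(1))$, which has norm at most $\chi$. So $L=\bar B^{-1}\operatorname{diag}(1,(k_s)_s)\,B$ represents $y$ on this ball.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:glue}]
Let $N=L'^{-1}L$. On the ball, $Nx(V)=\theta(V)x(V)+O(\eps)$ with $\theta(V)\asymp1$. Let $W$ be the center, and let $\norm u$ equal the radius. Write $\theta_0=\theta(W)$ and $\theta_\pm=\theta(W\pm u)$. By linearity,
\[
\theta_+x(W+u)+\theta_-x(W-u)-2\theta_0x(W)=O(\eps).
\]
Coordinate $0$ gives $\theta_++\theta_--2\theta_0=O(\eps)$. The other coordinates then give $(\theta_+-\theta_-)u=O(\eps)$. Hence $\theta_\pm=\theta_0+O(\eps)$.

So $N-\theta_0I$ is $O(\eps)$ on $x(W)$ and on every such column $(0,u)$, and therefore has norm $O(\eps)$. Thus $L=\theta_0L'+O(\eps)$. Taking norms gives $\theta_0=1+O(\eps)$.
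\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:exact}]
Clearly (ii) implies (i). Assume (iii), and let $\bar V=V^*_{\overline M}$. The argument for Theorem~\ref{thm:main}(ii), with $\beta=0$, gives $Gx(\bar V)=\kappa x(W)$ with $\kappa>0$. Then $\bar\ell x(\bar V)=\lambda\kappa\,\ell x(W)$ for every row of $M$. So $W=V_M^*$, and the two MDPs have the same optimal actions. This is (ii).

Assume (i), and fix $\tau$. Take two systems with the same value in $\Omega$ and different actions, and complete them to an MDP as in Lemma~\ref{lem:gap}. Both constant policies are optimal in $M$, and hence in $\overline M$. So their shaped values are equal. Systems with the same action are compared through a third system. Thus Lemma~\ref{lem:tie} holds with no error.

The MDP in the proof of Lemma~\ref{lem:gap} has a unique optimal policy for every $\alpha>0$. So $\ell x(V)<0$ implies $\bar\ell y(V)<0$. Lemma~\ref{lem:psi} therefore holds with equality in (a) and (d), a strict sign in (b), and linear independence in (c).

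Now follow the proofs of Lemmas~\ref{lem:chart} and~\ref{lem:glue} and of Theorem~\ref{thm:main}(i), with all errors equal to zero. Their radii depend only on $\gamma,\rho,\tau$. Lower bounds are now needed only as strict signs. Upper bounds served only to control errors, except for the finiteness of $\sup|g|$ in Step 4. That finiteness still holds: $f_s$ is exactly additive and negative on $[-\chi,0)$, so it is increasing on $[0,\chi]$.

We obtain~\eqref{eq:pb} for $|r|\le1-\tau$. The normalized matrices for different $\tau$ represent the same map near $0$, so they coincide by the exact form of Lemma~\ref{lem:glue}. Letting $\tau\downarrow0$ gives (iii).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rigid}]
We may assume that $\eps\le\Lambda^{-C_0}$, since otherwise the claims are trivial. Put $\omega=\eps+(\bar\gamma-\gamma)_+$. Take $G$ from Theorem~\ref{thm:main}, and write $w=(w_0,u)$ and $\Phi(s)=(\Phi_0(s),\Phi_{\cS}(s))$. Fix $|r|\le1-\tau$ and put $g_s=\Phi_{\cS}(s)-Hru$. For every $s$ and $p$,
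\begin{equation}\label{eq:state}
g_s-\gamma\sum_jp(j)g_j=\lambda^{-1}(e_s-\bar\gamma\bar p)+O(\eps).
\end{equation}
Taking $p=e_s$ shows that $q_s:=g_s(s)\asymp1$, and that $-g_s(j)=|g_s(j)|+O(\eps)$ for $j\ne s$.

Every vector $z=\lambda^{-1}(e_s-\bar\gamma\bar p)$ satisfies $\sum_{i\ne s}|z(i)|\le\bar\gamma z(s)$. Fix $j\ne s$, and let $o_s,o_j$ be the norms of $g_s,g_j$ outside the coordinates $\{s,j\}$. Taking $p=e_j$ in~\eqref{eq:state} gives
\begin{equation}\label{eq:pair}
\gamma q_j+|g_s(j)|+o_s-\gamma o_j\le\bar\gamma q_s+\gamma\bar\gamma|g_j(s)|+O(\eps).
\end{equation}
Add the same inequality with $s$ and $j$ exchanged:
\[
(\gamma-\bar\gamma)(q_s+q_j)+(1-\gamma\bar\gamma)\big(|g_s(j)|+|g_j(s)|\big)+(1-\gamma)(o_s+o_j)\le O(\eps).
\]
Hence $\gamma-\bar\gamma\le O(\eps)$, so $\gamma-\bar\gamma=O(\omega)$, and $g_s=q_se_s+O(\omega)$. Inequality~\eqref{eq:pair} and its counterpart now give $q_s-q_j=O(\omega)$. Thus $g_s=q(r)e_s+O(\omega)$ for all $s$, with $q(r)\asymp1$.

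Comparing $r=0$ with $r=1/2$ shows that $u$ is within $O(\omega)$ of a multiple of $e_s$, for both $s=1$ and $s=2$. So $u=O(\omega)$. With $q=q(0)$, equation~\eqref{eq:state} becomes
\[
\lambda q\,(e_s-\gamma p)=e_s-\bar\gamma\bar p+O(\omega)
\]
for every row with $|r|\le1-\tau$. Summing the coordinates gives $\lambda q=1+O(\omega)$, and then $\bar p=p+O(\omega)$.

Coordinate $0$ of $\bar\ell=\lambda\ell G+O(\eps)$ gives the reward formula, with $\alpha=w_0/q$ and $\Psi=\Phi_0/q$. Finally, $1=(GG^{-1})_{00}=w_0(G^{-1})_{00}+O(\omega)$. So $\alpha\asymp1$ when $\omega\le\Lambda^{-C_0}$. For larger $\omega$, take $\alpha=1$ and $\Psi=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:reset}]
Let $\bar\mu=\mu^\pi_{\overline M,\bar\nu}$, and let $\bar J$ be the shaped return, so that $|\bar J|\le\bar H$. The flow equations say that $\sum_{s,a}\bar\mu(s,a)\bar\ell_{s,a}=(\bar J,-\bar\nu)$. Put $m(s,a)=\lambda(s,a)\bar\mu(s,a)$ and $m(s)=\sum_am(s,a)$. Then $m(s,a)=m(s)\pi'(a\mid s)$. With $L=G^{-1}$, Theorem~\ref{thm:main} gives
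\[
\sum_{s,a}m(s,a)\ell_{s,a}=(\bar J,-\bar\nu)L+O(\eps).
\]
Define
\[
\nu_0(j)=\bar\nu(j)+\bar H|L_{0j}|+\sum_s\bar\nu(s)|L_{sj}|.
\]
This measure has mass between $1$ and $O(1)$, and depends on neither $M$ nor $\pi$. Let $P^{\pi'}$ be the kernel of $\pi'$ in $M$. The state coordinates of the identity give $m(I-\gamma P^{\pi'})\le\nu_0+e$, where $e\ge0$ has mass $O(\eps)$. Multiply by the nonnegative matrix $(I-\gamma P^{\pi'})^{-1}$, use $\lambda\gtrsim1$, and let $\nu$ be $\nu_0$ normalized.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:abs}]
For each row on $\mathcal X_\phi$, choose a ground row that projects to it. Define an abstract rule by shaping the chosen row and projecting the result. We first show that this rule is $(c\bar H,\eps)$-safe on all abstract MDPs.

Given an abstract MDP $N$, build $M$ as follows. If $(s,a,r,p)$ is the ground row chosen for a row of $N$, give action $a$ the data $(r,p)$ at every state in the cell of $s$. Then $M\in\mathcal Q^\phi$, and its optimal values and the values of lifted policies agree with those of $N$.

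By assumption, $Q^*_{\overline M}(s,a)=f(\phi(s),a)$ for some $f$. The Bellman equations at the chosen rows show that $f=Q^*_{\overline N}$. An $\eta$-optimal policy of $\overline N$ has average advantage at least $-\eta$ at each state. Its lift is therefore $\bar H\eta$-optimal in $\overline M$, and so $(c\bar H\eta+\eps)$-optimal in $M$. The policy has the same guarantee in $N$.

The proof of Theorem~\ref{thm:main}(i) now gives a matrix $L$ that represents $y$ for the abstract rule. This proves the formula for the chosen ground rows. For any other ground row, change the choice at its one abstract row. Systems with other actions are unaffected, so $y$ changes by $O(\eps)$, by Lemma~\ref{lem:tie}. The same $L$ therefore represents $y$ for the new rule, and the second paragraph of that proof gives the formula for the new row. The proof of Theorem~\ref{thm:rigid} uses only this formula, so it applies as well.
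\end{proof}

\end{document}
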